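# A Phase Transition in the Sample Complexity of Transferring Transition and Reward Probabilities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Transfer Learning, Sample Complexity, PAC-MDP, Lower Bounds.

**Abstract:** For values bounded by $1/(1-\gamma)$, Oguni, Narisawa and Shinohara call a state-action pair *useful* if its transferred model is within $\varepsilon(1-\gamma)^2$ of the truth. They state a sample complexity bound to which useful pairs contribute nothing. We show that no algorithm meets this bound, and we find the correct rate. Consider tasks with at most $n$ pairs, at most $N$ of them not useful, and known successor sets of size at most a constant $B\ge4$. The minimax sample complexity is

$$\tilde\Theta\left(\frac{n}{\varepsilon^2(1-\gamma)^{5/2}}+\frac{n^{4/5}N^{1/5}}{\varepsilon^2(1-\gamma)^3}\right).$$

We assume that $\gamma\ge1/2$, that $\varepsilon$ and the failure probability are below absolute constants, and that $n$ exceeds $1/(1-\gamma)$ by a logarithmic factor. The hard tasks have many actions and random rewards. The fractional exponents arise because this tolerance lies just above a critical one. We determine the rate on both sides of the critical tolerance, except within relative distance $1-\gamma$ of it.

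## 1 INTRODUCTION

An agent that has solved one task may reuse its model in the next. The TR-MAX algorithm (Oguni et al., 2014) copies the model at the useful state-action pairs and runs R-MAX (Brafman and Tennenholtz, 2003) on the remaining $N$ pairs. With $H=1/(1-\gamma)$, its stated sample complexity is $\tilde O(NBH^6/\varepsilon^3)$, however many useful pairs there are.

Without transfer, the rate for $n$ pairs with two successors each is $\tilde\Theta(nH^3/\varepsilon^2)$ (Lattimore and Hutter, 2012). A sufficiently accurate model makes learning unnecessary, by the simulation lemma (Kearns and Singh, 2002), whose sharp form is in (Lobel and Parr, 2024).

Several studies show that a less accurate model can be useless in the worst case. See (Feng et al., 2019; Lyu et al., 2025) for learning with a simulator, and (Qu et al., 2024) for episodic learning. We know of no result that describes how the benefit disappears as the tolerance crosses from one regime to the other.

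In this paper, we describe that crossing. The critical tolerance is $\tau_c=\varepsilon(1-\gamma)^2/(2-\gamma)$, as the simulation lemma suggests. Our contribution is the behavior around it. Suppose that the tolerance is $(1+\xi)\tau_c$ with $1-\gamma\le|\xi|\le1$. Under the assumptions in the abstract, the minimax sample complexity is $\tilde\Theta(FH^3/\varepsilon^2)$, where $F$ equals

- $N/\xi^2$ below the window $|\xi|\le(N/n)^{2/5}$,
- $n^{4/5}N^{1/5}$ inside the window, and
- $n\sqrt\xi$ above it.

The tolerance of TR-MAX has $\xi=1-\gamma$. At this tolerance, even when every pair is useful, the best possible saving over learning from scratch is a factor $\tilde\Theta(\sqrt H)$.

## 2 PRELIMINARIES

**Definition 1.** A *finite MDP* is a tuple $\langle S,A,T,R,\gamma\rangle$. Playing $a$ in $s$ gives a next state drawn from $T(\cdot|s,a)$ and a random reward in $[0,1]$ with mean $R(s,a)$.

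**Definition 2** (Kakade, 2003; Strehl et al., 2009)**.** Let $V^{\mathcal A_t}(s_t)$ be the expected discounted return from continuing to run a possibly randomized algorithm $\mathcal A$, given the history at timestep $t$. The timestep is a *mistake* if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\varepsilon$. The *sample complexity* is the number of mistakes on one infinite trajectory.

**Definition 3** (after Oguni et al., 2014)**.** A *task* is an MDP together with a source model $(T_h,R_h)$. For a tolerance $\tau$, the set $P$ of *useful* pairs consists of all $(s,a)$ with

$$|R(s,a)-R_h(s,a)|\le\tau,\qquad \|T(\cdot|s,a)-T_h(\cdot|s,a)\|_1\le\tau. \tag{1}$$

The set $Z_{s,a}$ consists of the states that have probability zero under both $T(\cdot|s,a)$ and $T_h(\cdot|s,a)$. The agent is given $T_h$, $R_h$, $P$ and $Z$.

Oguni et al. use $\tau=\varepsilon(1-\gamma)/V_{\max}$. We take $V_{\max}=H$, which is valid for every MDP and is the initial value in their algorithm.

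**Definition 4.** Consider all tasks with

$$|S||A|\le n,\qquad |S||A|-|P|\le N,\qquad \max_{s,a}\,(|S|-|Z_{s,a}|)\le B.$$

The *minimax sample complexity* $\mathrm{SC}^*$ is the least number such that some algorithm, on each of these tasks, makes at most that many mistakes with probability at least $1-\delta$.

The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\ln(nH/(\varepsilon\delta))$. For a distribution $p$ and a function $f$, we write $pf$ for the expectation, and $\operatorname{span}f=\max f-\min f$.

Let $d_H^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. We use Pinsker's inequality and the standard bounds $d_H^2\le\mathrm{KL}\le\chi^2$ (Tsybakov, 2009). Since $q-p=2\sqrt q(\sqrt q-\sqrt p)-(\sqrt q-\sqrt p)^2$, the Cauchy–Schwarz inequality gives, for every constant $z$,

$$|(q-p)f|\le2d_H(p,q)\sqrt{q(f-z)^2}+d_H^2(p,q)\,\|f-z\|_\infty. \tag{2}$$

## 3 THE CRITICAL TOLERANCE

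In this section, we state the main theorem and prove its upper bound.

**Definition 5.** Write $\tau=(1+\xi)\,\varepsilon(1-\gamma)^2/(2-\gamma)$ and $\rho=(N/n)^{2/5}$. The *effective number of pairs* is

$$F=\begin{cases}N/\xi^2&\text{if }\xi\le-\rho,\\ n^{4/5}N^{1/5}&\text{if }|\xi|\le\rho,\\ n\sqrt\xi&\text{if }\xi\ge\rho.\end{cases}$$

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Suppose that $1/2\le\gamma<1$, $0<\varepsilon\le\varepsilon_0$, $0<\delta\le1/5$, $B\ge4$, $n\ge CH\ln(2H)$, $0\le N\le n$ and $1-\gamma\le|\xi|\le1$. Then*

$$\frac{c}{\ln^2(2H)}\cdot\frac{FH^3}{\varepsilon^2}\ \le\ \mathrm{SC}^*\ \le\ \tilde O\left(\frac{BFH^3}{\varepsilon^2}\right).$$

Substituting $\xi=1-\gamma$ gives the following.

**Corollary 1.** *Under the same assumptions, for constant $B$ and $\tau=\varepsilon(1-\gamma)^2$,*

$$\mathrm{SC}^*=\tilde\Theta\left(\frac{nH^{5/2}+n^{4/5}N^{1/5}H^3}{\varepsilon^2}\right).$$

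Table 1: Minimax rates under the assumptions of Theorem 1, for constant $B$ and $\gamma\ge2/3$, up to logarithms.

| Tolerance $\tau$ | $\varepsilon^2\cdot\mathrm{SC}^*$ |
|---|---|
| $\frac12\varepsilon(1-\gamma)^2$ | $NH^3$ |
| $\varepsilon(1-\gamma)^2$ | $nH^{5/2}+n^{4/5}N^{1/5}H^3$ |
| $\frac32\varepsilon(1-\gamma)^2$ | $nH^3$ |

Taking $N=1$ and $n\to\infty$ shows that the general bound in Theorem 2 of (Oguni et al., 2014) fails for every algorithm. The gap in its proof is a constant factor. Their Lemma 1 needs accuracy $C'\varepsilon_1(1-\gamma)/V_{\max}$, with $\varepsilon_1=\varepsilon/2$ and $C'$ from the simulation lemma, and their definition of a useful pair does not supply it. The first row of Table 1 recovers their intended conclusion at a smaller tolerance, with the optimal powers of $H$ and $\varepsilon$.

From now on, we multiply all values by $1-\gamma$. Values then lie in $[0,1]$, and the required accuracy is $\eta=\varepsilon/H$. By Definition 5,

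$$\frac{2\tau}{H}+\gamma\tau=\frac{(1+\xi)\eta}{H}. \tag{3}$$

A *local model* $(r,p)$ consists of a mean reward in $[0,1]$ and a next-state distribution. The *distance* between $(r,p)$ and $(\tilde r,\tilde p)$ is $\max\{|\tilde r-r|,d_H(\tilde p,p)\}$. We call them *compatible* if $|\tilde r-r|\le2\tau$ and $\|\tilde p-p\|_1\le2\tau$. In that case $(\tilde p-p)f\le\tau\operatorname{span}f$ for every $f$.

For a pair $x$, let $\mathcal C_x^0$ be the set of local models that vanish on $Z_x$ and, if $x\in P$, satisfy (1). Let $m$ be the least power of two such that

$$m\ge56\beta H/\eta^4,\qquad\text{where }\beta=B\ln(m+1)+\ln(6nm/\delta).$$

We may assume $B\le n$, so $\beta=\tilde O(B)$ and $\ln m=\tilde O(1)$.

Algorithm 1 is optimistic planning as in (Strehl and Littman, 2005; Jaksch et al., 2010), restricted to the models allowed by the prior knowledge.

> **Algorithm 1.** Input: the sets $\mathcal C_x^0$ and a set $L$ of pairs to be learned.
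>
> Initialize $\mathcal C_x\leftarrow\mathcal C_x^0$ for all $x$. At each timestep $t$:
>
> 1. Solve $U_t(s)=\max_a\max_{(r,p)\in\mathcal C_{s,a}}\{(1-\gamma)r+\gamma pU_t\}$, and play a maximizing action at $s_t$.
> 2. If the played pair $x$ is in $L$ and its count has reached $j\in\{1,2,4,\dots,m\}$, let $\mathcal C_x$ be the set of models in $\mathcal C_x^0$ within distance $\sqrt{\beta/j}$ of the empirical model. Keep the old set if the new one is empty.

The analysis turns the optimistic value $U_t$ into an approximate lower bound $\Psi(U_t)$ on the return. The function $\Psi$ below has a quadratic term, which plays the role of the total-variance argument of (Lattimore and Hutter, 2012; Azar et al., 2013). The new ingredient is a second term that acts only on values near 0 and 1.

**Lemma 1.** *Let $\gamma\ge1/2$ and $\eta\le b\le1/1440$. There is a 2-Lipschitz function $\Psi$ on $[0,1]$, with $y-\eta(1-b)\le\Psi(y)\le1$, that has the following properties. Take any $U:S\to[0,1]$ and local models $(r,p)$, $(\tilde r,\tilde p)$ at distance $d$, and put*

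$$u=(1-\gamma)\tilde r+\gamma\tilde pU,\qquad \mathcal E=\Psi(u)-(1-\gamma)r-\gamma p\Psi(U).$$

*(a) Always, $\mathcal E\le7d^2/(\eta b)$.*

*(b) If $\xi\le b$ and the models are compatible, then $\mathcal E\le2400\,b^{3/2}d^2/\eta$.*

*(c) If $\xi\le-3b$, then $\Psi$ can be chosen so that, in addition, $\mathcal E\le0$ for compatible models.*

*Proof.* Let $w=10b$ and define

$$g(y)=(y-1+w)_+-(w-y)_+,$$
$$\varphi(y)=w^{-3/2}g(y)^2+b\,(y-\tfrac12)^2,\qquad \Psi(y)=y-\eta(1-b)+\eta\varphi(y).$$

We have $(g^2)'=2g$, so $\varphi$ is convex and differentiable. Also $0\le\varphi\le1/2$ and $\eta|\varphi'|\le b(2w^{-1/2}+b)\le1$. This gives the stated bounds on $\Psi$ and its Lipschitz constant.

Put $e=|g(u)|\le w$ and $\theta=2e/\sqrt w\le2\sqrt w\le1/6$. Let $\ell$ be the tangent to $\varphi$ at $u$, and let $D=\varphi-\ell$. Then

$$D(y)=w^{-3/2}D_0(y)+b(y-u)^2,\qquad D_0(y)=2\int_u^y(g(z)-g(u))\,dz.$$

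We have $0\le g'\le1$ almost everywhere, and $|g(z)-g(u)|\ge\min\{|z-u|,e\}\ge e|z-u|$. These two facts give, respectively,

$$D_0(y)\ge(g(y)-g(u))^2,\qquad D_0(y)\ge e(y-u)^2. \tag{4}$$

On $[0,1]$, the tangent to $g^2$ at $u$ is at most $e^2+2e(w-e)\le2ew$. Hence $\ell(\tilde r)\le\theta+b/4$. Since $\ell$ is affine, $\varphi(u)=(1-\gamma)\ell(\tilde r)+\gamma\tilde p\ell(U)$. Substituting this into $\mathcal E$, we obtain

$$\mathcal E\le-\frac\eta H(1-2b-\theta)+\frac{\tilde r-r}{H}+\gamma\big[(\tilde p-p)\Psi(U)-\eta\,\tilde pD(U)\big]. \tag{5}$$

For (a), inequality (2) with $z=\Psi(u)$ gives

$$(\tilde p-p)\Psi(U)\le4d\sqrt{\tilde p(U-u)^2}+2d^2\le\eta\,\tilde pD(U)+\frac{4d^2}{\eta b}+2d^2.$$

Moreover, $\tilde r-r\le\eta/4+d^2/\eta$ and $1-2b-\theta\ge1/4$. Now (a) follows from (5).

For (b), we may enlarge $\tau$ until $\xi=b$, since this preserves compatibility. Then $\gamma\tau\ge\eta/(3H)$. Let $f(y)=g(y)/2+3\theta y$. We bound the contribution of $\Psi-f$ by compatibility, and that of $f$ by (2).

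The function $y-f(y)$ is nondecreasing and has span $1-w-3\theta$. Since $0\le\eta\varphi\le b$, the span of $\Psi-f$ is at most $1-9b-3\theta$. By (3),

$$\frac{\tilde r-r}{H}+\gamma(\tilde p-p)(\Psi-f)(U)\le\frac{(1+b)\eta}{H}-\gamma\tau(9b+3\theta)\le\frac\eta H(1-2b-\theta).$$

This cancels the first term of (5).

Next, (4) and $\theta^2\le4e$ give

$$(f(y)-f(u))^2\le\tfrac12(g(y)-g(u))^2+18\theta^2(y-u)^2\le73w^{3/2}D(y).$$

Also $\operatorname{span}f\le7\sqrt w\le w^{3/2}/\eta$. By (2),

$$(\tilde p-p)f(U)\le2d\sqrt{73w^{3/2}\,\tilde pD(U)}+\frac{w^{3/2}d^2}{\eta}\le\eta\,\tilde pD(U)+\frac{74w^{3/2}d^2}{\eta}.$$

Thus $\mathcal E\le74w^{3/2}d^2/\eta$, which proves (b).

For (c), replace $g$ by zero. Then (5) and (a) hold with $\theta=0$, and $\operatorname{span}\Psi\le1+b$. For compatible models, (3) gives

$$\frac{\tilde r-r}{H}+\gamma(\tilde p-p)\Psi(U)\le(1+b)(1-3b)\frac\eta H\le(1-2b)\frac\eta H.$$

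Hence $\mathcal E\le0$. □

*Proof. (Theorem 1, upper bound)* Take $\varepsilon_0\le1/1440$, and put $b'=\max\{|\xi|,\rho\}\ge1/H$. We distinguish three cases.

1. If $\xi\le-\rho$, let $L$ be the set of non-useful pairs and $b=b'/1440$. We use Lemma 1(c) at useful pairs.
2. If $\xi>-\rho$ and $b'\le1/1440$, let $L=S\times A$ and $b=b'$. We use Lemma 1(b) at useful pairs.
3. Otherwise, let $L=S\times A$ and $b=1/1440$. We use Lemma 1(a) at useful pairs.

In each case $\eta\le b$, and we use Lemma 1(a) at non-useful pairs.

*Confidence sets.* For $j$ samples from a distribution $p$ on at most $B$ points, $\Pr[\mathrm{KL}(\hat p\|p)>\beta/j]\le(j+1)^Be^{-\beta}$ (Cover and Thomas, 2006, Theorem 11.2.1). Let $\sigma$ be the first timestep after an update whose empirical model is farther than $\sqrt{\beta/j}$ from the truth. This inequality, Hoeffding's inequality for the rewards and a union bound give $\Pr[\sigma<\infty]\le\delta/2$. For $t<\sigma$, every $\mathcal C_x$ contains the truth, so $U_t\ge V^*$.

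*One step.* Put $W_t=\Psi(U_t(s_t))$ for $t<\sigma$, and $W_t=0$ otherwise. For $t<\sigma$, apply Lemma 1 to the true and the maximizing models of the played pair, and call their distance $d_t$. If the last update of the pair used $j$ samples, then $d_t^2\le4\beta/j$. When $j=m$, part (a) and the choice of $m$ give $\mathcal E\le\eta b/(2H)$.

For $t<\sigma$, let $c_t$ be the sum of two costs:

- The *estimation cost* is the bound on $\mathcal E$ selected above if the pair is in $L$ and has fewer than $m$ earlier plays, and is zero otherwise.
- The *update cost* is $(\Psi(U_t(s_{t+1}))-W_{t+1})_+$.

Put $c_t=0$ for $t\ge\sigma$. Writing $\mathrm E_t$ for expectation given the history, we have for every $t$

$$W_t\le\mathrm E_t[(1-\gamma)r_t+\gamma W_{t+1}+c_t]+\frac{\eta b}{2H}.$$

Iterating gives

$$W_t\le V^{\mathcal A_t}(s_t)+\frac{\eta b}{2}+Y_t,\qquad\text{where }Y_t=\mathrm E_t\sum_{j\ge0}\gamma^jc_{t+j}.$$

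For $t<\sigma$ we also have $W_t\ge V^*(s_t)-\eta+\eta b$. Therefore a mistake before $\sigma$ requires $Y_t>\eta b/2$.

*Total cost.* Over the first $m$ plays of a pair in $L$, the values $d_t^2$ with $t<\sigma$ sum to at most $2+4\beta\log_2m=\tilde O(B)$.

The update cost vanishes unless there is an update, and each pair in $L$ has at most $1+\log_2m$ updates. Any update costs at most 2. At a useful pair, the old and new models are all compatible. By (3) and contraction, $U_t$ then changes by at most $(1+\xi)\eta\le2\eta$, so the cost is at most $4\eta$. The only exception is the update that causes $\sigma$, which costs at most 1.

It follows that $\sum_tc_t\le\Gamma$ on every trajectory, where in the three cases

$$\Gamma=\tilde O\Big(\frac{BN}{\eta b}\Big),\qquad \tilde O\Big(\frac{Bnb^{3/2}}{\eta}+\frac{BN}{\eta b}\Big),\qquad \tilde O\Big(\frac{Bn}{\eta b}\Big).$$

In case 2 we used $\max\{1,n\eta\}\le nb^{3/2}/\eta$, which follows from $\eta\le1/H\le b$ and $n\ge H$.

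*Counting mistakes.* From any stopping time onward, the conditional expectation of $\sum_tY_t$ is at most $H\Gamma$. The conditional expected number of further timesteps with $Y_t>\eta b/2$ is therefore at most $Q=2H\Gamma/(\eta b)$. If $Q=0$, there are none. Otherwise, by Markov's inequality, each further block of $\lceil2Q\rceil$ such timesteps is completed with conditional probability at most $1/2$. So with probability at least $1-\delta$, there are at most $\lceil2Q\rceil\lceil\log_2(2/\delta)\rceil$ mistakes.

In the three cases, $Q$ is $\tilde O(BH/\eta^2)$ times $N/b^2$, $n\sqrt b+N/b^2$ and $n$, respectively. Each of these is $O(F)$ in its case, and $H/\eta^2=H^3/\varepsilon^2$. □

## 4 HARD TASKS

In this section, we prove the lower bound. Persistent good and bad states appear in (Lattimore and Hutter, 2012), and hiding one better action is a standard bandit device (Mannor and Tsitsiklis, 2004). The additional difficulty here is that we cannot give up a constant factor in the loss. Almost every step must use almost all of the tolerance.

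The idea is as follows. To retain all but a fraction $b$ of the possible loss, the errors must move probability between states whose values are within $O(b)$ of 0 and 1. Such states can switch sides only at rate $O(b/H)$, so errors in them are easy to detect. We protect these errors by entering the states rarely. If we enter too rarely, however, errors in the entry probabilities become easy to detect. The entry rate $\sqrt b/H$ balances the two effects.

We may assume $F>0$. Set

$$b=\max\{|\xi|,\rho\}/30,\qquad J=\lceil\log_2(1/b)\rceil,\qquad k=\lfloor n/(2J+5)\rfloor,\qquad\Delta=2^{14}b\eta.$$

If $\xi\ge\rho$, let $\kappa=0$ and $N'=0$. Otherwise, let $\kappa=1$ and $N'=\min\{N,k-1\}\ge1$.

Note that $1/(30H)\le b\le1/30$ and $\tau\le2\eta/H$. For large $C$ and small $\varepsilon_0$, we therefore have $k\ge40/b$, $\tau\le b/(2H)$ and $\Delta\le1/4$.

**Base model.** There are $k$ actions. The states are $o$ and the states $(j,+)$, $(j,-)$ of *stage* $j$, for $0\le j\le J+1$. The agent starts at $(0,+)$. Rewards are independent Bernoulli variables, with mean $1-b$ at $(j,+)$, mean $b$ at $(j,-)$ and mean 0 at $o$. Every action has the transitions in Table 2.

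Table 2: Transitions of the base model. The remaining probability is a self-loop.

| State | Transitions |
|---|---|
| $(0,\pm)$ | to each of $(1,+)$, $(1,-)$ with probability $\sqrt b/H$; to $o$ with probability $\kappa/H$ |
| $(j,\pm)$, $1\le j\le J$ | to $(j,\mp)$ with probability $b/H$; to $(j+1,\pm)$ with probability $1/H$ |
| $(J+1,\pm)$ | to $(0,+)$ with probability $b/H$ |
| $o$ | to each of $(0,+)$, $(0,-)$ with probability $1/2$ |

**Target tasks.** At a state of stage $j\le J$, put $j'=\max\{j,1\}$. To *raise* an action means to add $\tau$ to its mean reward and to move probability $\tau/2$ from $(j',-)$ to $(j',+)$. To *lower* it means to make the opposite changes.

For $1\le i\le k$ and $0\le l\le N'$, the target $M_{i,l}$ differs from the base model as follows.

- At stages $0,\dots,J$, action $i$ is raised and all other actions are lowered.
- At $o$, actions $1,\dots,N'$ lead to $(0,+)$ with probability $1/2-\Delta$, and otherwise to $(0,-)$. If $l\ge1$, action $l$ has probability $1/2+\Delta$ instead.

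The best actions at $o$ form the set $A_l=\{l\}$ if $l\ge1$, and $A_0=\{N'+1,\dots,k\}$ if $l=0$. These sets are disjoint. We also use a reference MDP $M_0$, in which all actions at stages $0,\dots,J$ are lowered and $l=0$.

**Source task.** The source model is the base model, except that $R_h(o,a)=1$ for $a\le N'$. In every target, exactly these $N'$ pairs are not useful. The supports agree with those of the source and have size at most 4. Thus the agent receives the same prior knowledge in every target.

We will need the KL divergence from $M_0$ to $M_{i,l}$ of one observed reward and transition. Every altered probability is at least half its base value. Using $\mathrm{KL}\le\chi^2$, $\tau\le2\eta/H$ and $1/b\le30H$, this divergence is

$$\begin{cases}O(\eta^2/(H\sqrt b))&\text{for action }i\text{ at stage }0,\\ O(\eta^2/(Hb))&\text{for action }i\text{ at stages }1,\dots,J,\\ O(b^2\eta^2)&\text{for action }l\ge1\text{ at }o,\\ 0&\text{otherwise.}\end{cases} \tag{6}$$

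**Lemma 2.** *Fix any algorithm and any history that ends at stage 0. The current timestep is a mistake in at least a fraction $9/20$ of the targets $M_{i,l}$.*

*Proof.* Let $t$ be the current timestep. Let $G$ be an independent variable with $\Pr[G=j]=(1-\gamma)\gamma^j$, so that $\mathrm EG\le H$. Let $\nu$ and $\nu_0$ be the laws of $(s_{t+G},a_{t+G})$ given the history, in $M_{i,l}$ and $M_0$ respectively.

First, we bound the loss in $M_{i,l}$. Let $v$ be the value of the policy that plays an action of $A_l$ at $o$ and plays $i$ elsewhere. Define

$$\operatorname{gap}(s,a)=v(s)-(1-\gamma)R(s,a)-\gamma T(\cdot|s,a)v.$$

Telescoping gives

$$V^*(s_t)-V^{\mathcal A_t}(s_t)\ge v(s_t)-V^{\mathcal A_t}(s_t)=H\,\mathrm E_\nu[\operatorname{gap}]. \tag{7}$$

The states of positive stage with a given sign form a set that is left with probability at most $2b/H$ per step. It is therefore left within $G$ steps with probability at most $2b$. Hence $v(j,+)\ge1-4b$ and $v(j,-)\le4b$ for $j\ge1$. By (3), every lowered action has gap at least

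$$\frac{2\tau}{H}+\gamma\tau(1-8b)\ge(1+\xi)(1-8b)\frac\eta H.$$

The two states of stage 0 have the same exit probabilities, with total $\lambda\le2/H$. Hence

$$v(0,+)-v(0,-)=\frac{(1-2b)/H}{1/H+\gamma\lambda}\ge\frac14.$$

So every action outside $A_l$ at $o$ has gap at least $\Delta/8$. All remaining gaps are zero.

The sequence of stages does not depend on the actions. Crossing one of the stages $1,\dots,J$ multiplies the expected discount by $\gamma/(1+\gamma)\le1/2$. Thus $\nu(\text{stage }J+1)\le2^{-J}\le b$. The state $o$ is entered with probability at most $\kappa/H$ per step, and the first exit from stage 0 gives a lower bound:

$$\frac{\kappa}{4H}\le\frac1H\cdot\frac{\gamma\kappa/H}{1/H+\gamma\lambda}\le\nu(o)=\nu_0(o)\le\frac\kappa H.$$

Let $E_i$ be the event that the action is $i$. Let $E'_l$ be the event that the state is $o$ and the action is outside $A_l$. By (7),

$$V^*(s_t)-V^{\mathcal A_t}(s_t)\ge(1+\xi)(1-8b)\Big(1-b-\frac\kappa H-\nu(E_i)\Big)\eta+\frac{H\Delta}{8}\,\nu(E'_l). \tag{8}$$

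Next, we choose the indices using $\nu_0$, which does not depend on them. At least $9/10$ of the indices $i$ satisfy $\nu_0(E_i)\le10/k\le b/4$. At least half of the indices $l$ satisfy $\nu_0(E'_l)\ge\kappa/(8H)$. Indeed, this is trivial if $\kappa=0$. If $\kappa=1$, there are at least two disjoint sets $A_l$, and at most one of them carries more than half of $\nu_0(o)$.

Fix one of the pairs $(i,l)$ with both properties. Such pairs form a fraction at least $9/20$ of all pairs. By (6), the chain rule and data processing,

$$d_H^2(\nu_0,\nu)\le\mathrm{KL}(\nu_0\|\nu)=O(\eta^2/b+Hb^2\eta^2)=O(\varepsilon^2/H).$$

Every event $E$ satisfies $|\sqrt{\nu(E)}-\sqrt{\nu_0(E)}|\le d_H(\nu_0,\nu)$. Since $b\ge1/(30H)$, a small absolute $\varepsilon_0$ ensures $\nu(E_i)\le b$ and $\nu(E'_l)\ge\kappa/(16H)$. Then (8) gives

$$\frac{V^*(s_t)-V^{\mathcal A_t}(s_t)}{\eta}\ge(1+\xi)\Big(1-10b-\frac\kappa H\Big)+128\kappa b.$$

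If $\kappa=0$, the right side is $(1+\xi)(1-\xi/3)>1$. If $\kappa=1$, we use $|\xi|\le30b$, $1/H\le30b$ and $1+\xi\le2$. The right side is then at least $1-30b-80b+128b>1$. In both cases the timestep is a mistake. □

It remains to show that the agent cannot tell the targets apart for a long time.

*Proof. (Theorem 1, lower bound)* Consider the history up to the $K$-th timestep spent at stage 0. This timestep is almost surely finite. Before it, the expected numbers of steps are

- $K-1$ at stage 0,
- $(K-1)\cdot(2\sqrt b/H)\cdot JH=2\sqrt b\,J(K-1)$ at stages $1,\dots,J$, and
- $\kappa(K-1)/H$ at $o$.

By the chain rule, the KL divergence of this history from $M_0$ to $M_{i,l}$ is the sum of the divergences (6), weighted by the expected numbers of plays in $M_0$. Its average over uniform $(i,l)$ is therefore

$$O\left(\frac{(K-1)\eta^2}{H}\Big(\frac{J}{k\sqrt b}+\frac{\kappa b^2}{N'+1}\Big)\right).$$

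Choose

$$K=\left\lceil c_1\frac{H}{\eta^2}\Big(\frac{J}{k\sqrt b}+\frac{\kappa b^2}{N'+1}\Big)^{-1}\right\rceil,$$

with an absolute constant $c_1$ small enough that this average is at most $1/200$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/20$.

Fix one of the first $K$ timesteps at stage 0. If the history were drawn from $M_0$, Lemma 2 would make it a mistake for a uniformly random target with probability at least $9/20$. When the history is drawn from that target, the probability is still at least $2/5$.

Hence some target has at least $2K/5$ expected mistakes among these $K$ timesteps. Their number is at most $K$, so it is at least $K/5$ with probability at least $1/4>\delta$. Thus $\mathrm{SC}^*\ge K/5$.

Finally, $k=\Omega(n/J)$ and $J=O(\ln(2H))$. If $\kappa=0$, then $k\sqrt b/J=\Omega(F/J^2)$. If $\kappa=1$, then $F=\Theta(N/b^2)$, and $b\ge\rho/30$ implies $n\sqrt b=\Omega(F)$. Since $N'+1=\min\{N+1,k\}$, both $k\sqrt b/J$ and $(N'+1)/b^2$ are then $\Omega(F/J^2)$. In either case,

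$$K=\Omega\left(\frac{FH^3}{\varepsilon^2\ln^2(2H)}\right).\qquad\square$$

## 5 CONCLUDING REMARKS

For bounded successor sets and the parameter range of Theorem 1, we determined up to logarithms how much any algorithm can gain from the prior knowledge given to TR-MAX. At the original tolerance, useful pairs still cost $\tilde\Theta(H^{5/2}/\varepsilon^2)$ each. The non-useful pairs cost $\tilde\Theta(n^{4/5}N^{1/5}H^3/\varepsilon^2)$ in total, because errors at the useful pairs consume nearly all of the accuracy budget.

Three questions remain. Theorem 1 does not cover $|\xi|<1-\gamma$. Its two bounds differ by a factor $B$ when successor sets are large. Finally, the hard tasks have $O(\ln(2H))$ states and many actions, so we have not determined the rate for a fixed small action set, such as the four moves of a maze.
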